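# The Risk-Sensitive Capacity of a Shared Channel for Remote Estimation of Autoregressive Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much risk aversion a shared channel can support in remote estimation. The setup has $N$ Gaussian autoregressive sources, Kalman-like estimators, and a Gilbert-Elliott channel that carries $M$ packets per slot in its bad state. The cost is the exponential of the cumulative squared error and transmission energy. We assign to each source an *effective rate*, given explicitly by a scalar Riccati recursion. If the sum $R$ of these rates exceeds $M$, every scheduler has infinite cost on all long horizons. If $R<M$ and the sources are identical, serving the largest errors first gives a finite long-run cost. This yields the exact critical risk level, and the exact $\ell_2$ gain of that protocol, for all $N>M\ge1$. For arbitrary sources, $R<M-5M^{2/3}(\log_2 2N)^{1/3}$ suffices, so the rate condition is asymptotically tight. No choice of local estimators reduces the required capacity below $R/2$. For one sensor on a reliable link, the effective rate is the slope of the optimal cost at high transmission prices. Whenever this slope is positive and the source is stable and has memory, a biased estimator strictly lowers it. Thus the joint optimality of the Kalman-like estimator, known for the risk-neutral cost, fails throughout this regime.

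## I. Introduction

We study how many packets per slot a remote estimation system needs in order to keep a risk-sensitive cost finite. Several sensors observe independent autoregressive (AR) processes and report to remote estimators over one fading channel. In each slot a scheduler looks at the current errors and chooses which sensors transmit.

Dutta and Singh [1] introduced the single-sensor version of this problem with the aim of obtaining robust schedulers. They proved that a threshold policy is optimal on a finite horizon when the estimator is fixed. They left open the infinite horizon and the joint design of scheduler and estimator. We ask how much robustness scheduling can provide, and the answer bears on both of their questions.

### A. Risk-Sensitive Scheduling and Breakdown

For a cumulative cost $Y$, the risk-sensitive criterion is $\gamma^{-1}\log\mathbb E e^{\gamma Y}$, where $\gamma>0$. If $Y$ is quadratic in Gaussian noise, this criterion becomes infinite once $\gamma$ passes a critical level. For linear systems the critical level is determined by the best achievable $\ell_2$ gain from disturbance to error [3], [4]. It therefore measures the greatest robustness that any design can offer.

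In the model of [1], the bad channel state delivers nothing and can last arbitrarily long. The critical level is then that of a sensor which never transmits. Scheduling starts to affect this level when the bad state carries some packets, but too few for all the sensors. We treat this case.

### B. Literature Review

*Risk-sensitive control and estimation:* The exponential quadratic criterion is due to Jacobson [2], and its breakdown is discussed in [3]. The connection with $H_\infty$ control was made in [4], and the corresponding estimator was derived in [5]. These works have no scheduler. The work [15] schedules several clients under an exponential penalty on inter-delivery times, with no source process.

*Optimal policies for remote estimation:* For a scalar Gaussian source and a risk-neutral cost, a symmetric threshold scheduler and the Kalman-like estimator are jointly optimal [6]–[8]. Asymmetric designs can be better when the noise is bimodal [9]. We show that risk aversion has this effect even with Gaussian noise.

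*Worst-case performance of schedulers:* The maximum-error-first (MEF) rule, also called try-once-discard, is studied in [10]. The analyses in [10]–[12] give sufficient conditions for stability and disturbance attenuation. Antunes and Hespanha showed that the $\ell_2$ gain of a fixed schedule is determined by its longest gap [13]. They also showed, under regularity assumptions, that event triggering in a single loop cannot improve both the gain and the worst-case transmission rate of periodic control [14]. To our knowledge, neither the critical risk level nor the optimal gain of state-dependent scheduling on a shared channel was known.

### C. Contributions

There are two main difficulties.

C1) The scheduler reacts to the errors. The closed loop is nonlinear, so its worst disturbance cannot be read from a transfer function.

C2) Finiteness of the cost is decided by very rare events. An allocation of the channel that works on average, or with high probability, is not enough.

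We obtain the following results.

(1) We define an explicit effective rate for each source. The sum $R$ of the rates must not exceed $M$, and this condition is asymptotically sufficient for arbitrary sources as $M/\log N\to\infty$. With arbitrary local estimators, $R\le2M$ remains necessary (Theorem 1).

(2) For identical sources the rate condition gives the critical risk level exactly, and MEF attains it (Theorem 2).

(3) Let $\delta$ measure how far the risk level exceeds that at which a stable source first needs packets. Each unit of capacity supports at least order $1/\delta$ sources under MEF, but at most order $1/\sqrt\delta$ under any schedule that ignores the errors (Corollary 1). The advantage of reading the errors is thus unbounded on a shared channel, in contrast with the single loop of [14].

(4) On a reliable link, the optimal long-run cost with the Kalman-like estimator is asymptotic to the effective rate times the transmission price. A biased estimator strictly lowers this slope, apart from explicitly listed cases (Theorem 3).

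Three ideas in the proofs come from earlier work. Pricing the channel constraint is Whittle's relaxation [16]. Comparing a state-dependent choice with a random one underlies the Lyapunov–Metzler inequalities of [17]. Choosing the sign of a disturbance against a known receiver is used in [14].

*Notation:* We write $y^+=\max\{y,0\}$. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $\mathrm{KL}(\mathbb Q\|\mathbb P)$.

## II. Problem Formulation

### A. System Model

For $i=1,\dots,N$ and $t\ge1$, the sources evolve as
$$x_i(t)=a_ix_i(t-1)+\sigma_i\xi_i(t),\qquad x_i(0)=0,$$
where $a_i\in\mathbb R$, $\sigma_i>0$, and the $\xi_i(t)$ are independent standard Gaussian variables.

The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the noise. It has a fixed initial state and transition probabilities $p_{01},p_{10}\in(0,1)$. The channel delivers up to $M$ packets in state $0$, and up to $M'\ge M$ packets in state $1$.

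At time $t$ the scheduler knows all source and channel states up to $t$, and it may randomize. It chooses $u(t)\in\{0,1\}^N$ within the current capacity. Source $i$ is *served* if $u_i(t)=1$, and is *silent* otherwise. Apart from the initial condition, the model of [1] is the case $N=M'=1$, $M=0$.

Unless stated otherwise, the estimators are *Kalman-like*, as in [1]. This means that $\hat x_i(0)=0$ and
$$\hat x_i(t)=\begin{cases}a_i\hat x_i(t-1)&\text{if }u_i(t)=0,\\ x_i(t)&\text{if }u_i(t)=1.\end{cases}$$
We also consider *local estimators*, for which $\hat x_i(t)$ is any measurable function of $\{c(s),u_i(s),u_i(s)x_i(s)\}_{s\le t}$. A local estimator may draw inferences from the silence of its sensor.

### B. Risk-Sensitive Cost

For a transmission price $\lambda\ge0$, define
$$J_T=\frac1\gamma\log\mathbb E\exp\Big(\gamma\sum_{t=1}^T\sum_{i=1}^N\big[(x_i(t)-\hat x_i(t))^2+\lambda u_i(t)\big]\Big),\qquad J=\limsup_{T\to\infty}\frac{J_T}{T}.$$

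We normalize the sources by dividing $x_i(t)$ and $\hat x_i(t)$ by $\sigma_i$. If $a_i<0$, we also multiply them and $\xi_i(t)$ by $(-1)^t$. From now on, therefore, $a_i\ge0$ and the noise has unit variance. Put
$$\kappa_i=2\gamma\sigma_i^2,\qquad e_i(t)=x_i(t)-\hat x_i(t).$$
The exponent in $J_T$ becomes $\frac12\sum_{t,i}[\kappa_ie_i(t)^2+2\gamma\lambda u_i(t)]$. For Kalman-like estimators, the error $\Delta_i(t)$ before the decision satisfies
$$\Delta_i(t)=a_ie_i(t-1)+\xi_i(t),\qquad e_i(t)=(1-u_i(t))\Delta_i(t).$$

**Definition 1 (Robust scheduler).** A deterministic scheduler is *$\gamma$-robust* if, for every $T$, every real noise sequence and every channel path,
$$\sum_{t=1}^T\sum_i\kappa_ie_i(t)^2\le\sum_{t=1}^T\sum_i\xi_i(t)^2.\tag{1}$$

**Lemma 1.** At every risk level $\gamma<\gamma'$, a $\gamma'$-robust scheduler satisfies
$$J\le\lambda M'+\frac N{2\gamma}\log\frac{\gamma'}{\gamma'-\gamma}.$$

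*Proof.* The exponent is at most $\gamma\lambda M'T+\frac{\gamma}{2\gamma'}\sum_{t,i}\xi_i(t)^2$. Now use $\mathbb Ee^{y\xi^2/2}=(1-y)^{-1/2}$ for $y<1$. ∎

## III. Game Formulation

We view (1) as a game between the scheduler and a disturbance. Section III-A defines the effective rate. Section III-B gives strategies for the disturbance, and Section III-C gives strategies for the scheduler.

### A. The Effective Rate

Fix one source and drop its index. Define
$$b=(1-a)^+,\qquad \delta=\kappa-b^2,\qquad\theta=\kappa+ab=\delta+b.$$
For $P\ge0$ let $f(P)=P/(P+a^2)$, with $f\equiv1$ if $a=0$. Completing the square gives
$$Py^2+(z-ay)^2\ge f(P)z^2\qquad\text{for all }y,z\in\mathbb R.\tag{2}$$
If $a>0$, equality holds at $y=az/(P+a^2)$. The function $f$ is nondecreasing, and
$$f(ab)=b,\qquad f(P)\le P+b^2.\tag{3}$$
The inequality in (3) follows from (2) with $y=z=1$ when $a\le1$, and from $f(P)\le P$ when $a>1$.

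**Definition 2 (Effective rate).** If $\delta\le0$, set $r=0$. If $\delta>0$, let
$$g_1=1,\qquad G_k=\max\{g_k,\theta\},\qquad g_{k+1}=f(G_k-\kappa),\tag{4}$$
and let $n$ be the first index with $g_n<\theta$. Set
$$H=n+\frac{g_n}{\delta},\qquad r=\frac1H.\tag{5}$$
The *load* of the network is $R(\gamma)=\sum_ir_i$.

Without the floor $\theta$, (4) is the Riccati recursion for the precision of a risk-sensitive predictor. By (3), we have $b\le g_k\le1$ and
$$g_{k+1}\le g_k-\delta\quad(k<n),\qquad g_k=b\quad(k>n).\tag{6}$$
In particular, $n$ is finite. Lemma 4 in the Appendix shows that $r$ is continuous in $\kappa$, and increases strictly from $0$ to $1$ as $\kappa$ ranges over $(b^2,\infty)$.

For $\delta>0$ we also define
$$q_k=1-\frac{g_k}{G_k},\qquad\mu=\frac\theta\delta\ge1,\qquad\nu=n-\frac{\theta-g_n}{\delta}\in[n-1,n).$$
It follows from (6) that
$$q_k=\frac{\min\{1,(k-\nu)^+\}}{\mu},\qquad H=\nu+\mu=\sum_{k\ge0}\prod_{j=1}^k(1-q_j).\tag{7}$$
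Thus $H$ is the mean time between packets if a source last served $k$ slots ago is served with probability $q_k$.

### B. Worst-Case Disturbances

Assume $\delta>0$ and put $\zeta=\delta^{-1/2}$. A *cycle* consists of the slots after a service, or after time $0$, up to and including the next service. If the cycle follows time $t_0$, we measure the state and the estimate at time $t_0+k$ relative to $a^kx(t_0)$.

For a state path $z=(z_k)$ with $z_0=0$, and estimates $m=(m_k)$, define
$$L_k(z,m)=k+\sum_{j=1}^k(z_j-az_{j-1})^2-\kappa\sum_{j=1}^{k-1}(z_j-m_j)^2.\tag{8}$$
A cycle of length $\tau$ then contributes $\tau-L_\tau$ to $\sum_t(\kappa e(t)^2-\xi(t)^2)$. The Kalman-like estimator has $m=0$.

**Lemma 2.**

a) There is a path $z^\star$ with $\sup_k|z_k^\star-az^\star_{k-1}|<\infty$ and $L_k(z^\star,0)\le H$ for all $k\ge1$.

b) For every $m$ there is a path $z$, depending measurably on $m$, with $L_k(z,m)\le2H-1$ for all $k\ge1$. Its increments $z_k-az_{k-1}$ obey the same bound as those of $z^\star$.

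*Proof.* a) Put $z_n^\star=\zeta$ and
$$z_k^\star=\frac{az^\star_{k+1}}{g_k-\kappa+a^2}\quad(1\le k<n),\qquad z^\star_{k+1}=(a+b)z_k^\star\quad(k\ge n).$$
If $a=0$ then $n=1$, and the first formula is not used. The equality case of (2) gives $L_k=k+g_k(z_k^\star)^2$ for $k\le n$. Hence $L_n=H$. Note that $a+b\ge1$.

Case i): $k<n$. Since $g_k-\kappa\ge ab$, we have
$$z^\star_{k+1}-az^\star_k=\frac{g_k-\kappa}{a}z^\star_k\ge bz_k^\star.$$
Therefore $0<z_k^\star\le z^\star_{k+1}\le\zeta$, and $L_{k+1}-L_k\ge1-\delta(z_k^\star)^2\ge0$.

Case ii): $k\ge n$. Here $z_k^\star\ge\zeta$, so $L_{k+1}-L_k=1-\delta(z_k^\star)^2\le0$.

Thus $L_k$ is largest at $k=n$. The increments after time $n$ all equal $b\zeta$, so they are bounded.

b) Let $A_k=L_k-\kappa(z_k-m_k)^2$ and $A_0=0$. We construct $z$ in blocks. Suppose it has been chosen up to an index $j$ with $A_j\le0$. Consider the two continuations
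$$z^\pm_{j+k}=a^kz_j\pm z_k^\star,$$
with corresponding values $L^\pm$ and $A^\pm$. Since $(y+z_k^\star)^2+(y-z_k^\star)^2\ge2(z_k^\star)^2$ for every $y$, part a) gives
$$L^+_{j+k}+L^-_{j+k}\le2A_j+2H.\tag{9}$$

Let $k'\in\{1,2,\dots,\infty\}$ be the first $k\ge1$ with $\min_\pm A^\pm_{j+k}\le A_j$. For $1\le k\le k'$, both signs satisfy
$$L^\pm_{j+k}\ge A^\pm_{j+k-1}+1\ge A_j+1.$$
By (9), both also satisfy $L^\pm_{j+k}\le A_j+2H-1\le2H-1$.

If $k'=\infty$, follow the plus sign forever. Otherwise follow a minimizing sign up to $j+k'$, breaking ties in favor of plus. Then $A_{j+k'}\le0$, and the construction can be repeated. All these choices are measurable in $m$. ∎

We now convert these paths into a lower bound on the stochastic cost.

**Proposition 1.** Let $h_i=H_i$ for Kalman-like estimators, and $h_i=2H_i-1$ for arbitrary local estimators. Fix $\rho<\sum_{i:r_i>0}1/h_i$. There is a constant $C$, independent of $\lambda$, the scheduler and the estimators, with the following property. For every $T\ge1$ and $\ell>0$, some $U\in[0,MT]$ satisfies
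$$2\gamma J_T\ge\ell(\rho T-N-U)+2\gamma\lambda U-CT.\tag{10}$$

*Proof.* Put $\kappa_i'=\kappa_i(1-\epsilon)/(1+\epsilon)$, and let $h_i'$ be the corresponding values. By Lemma 4, we can fix $\epsilon\in(0,1)$ so that all positive rates remain positive and $\sum_i1/h_i'\ge\rho$.

The event $c(1)=\dots=c(T)=0$ has probability at least $e^{-C_1T}$. Let $\mathbb P$ be the law conditioned on it. We construct another law $\mathbb Q$ by changing the noise of each source with $r_i>0$. We drop the index of that source, and define $s>0$ by $(1+\epsilon)s^2=\ell/h'$.

Consider a cycle that follows time $t_0$. The estimates that would be issued under continued silence and a bad channel are determined at time $t_0$. Write them as $a^kx(t_0)+sm_k$. Let $z$ be the path given by the relevant part of Lemma 2 for $\kappa'$ and $m$. Under $\mathbb Q$, at time $t=t_0+k$ in this cycle, let
$$x(t)=a^kx(t_0)+sz_k+\eta(t),$$
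where the $\eta(t)$ are fresh independent standard Gaussian variables, and $\eta(0)=0$. Given the past, $\xi(t)$ is then Gaussian with unit variance and mean
$$v(t)=s(z_k-az_{k-1})-a\eta(t-1)\mathbf 1_{\{k\ge2\}}.$$
Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E_{\mathbb Q}\sum_{t,i}v_i(t)^2$. This is finite because the increments of $z$ are bounded.

In every slot,
$$v(t)^2\le(1+\epsilon)s^2(z_k-az_{k-1})^2+(1+1/\epsilon)a^2\eta(t-1)^2.$$
In every silent slot,
$$\kappa e(t)^2\ge(1+\epsilon)s^2\kappa'(z_k-m_k)^2-\kappa\eta(t)^2/\epsilon.$$
Apart from the terms in $\eta$, a cycle of length $\tau$ therefore contributes at least $(\ell/h')(\tau-h')$ to $\sum_t(\kappa e^2-v^2)$. The same bound holds for a final unfinished cycle. A source served $U_i$ times has at most $U_i+1$ cycles, so
$$\mathbb E_{\mathbb Q}\sum_{t=1}^T\big(\kappa_ie_i(t)^2-v_i(t)^2\big)\ge\ell\Big(\frac T{h_i'}-\mathbb E_{\mathbb Q}U_i-1\Big)-C_2T,$$
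where $C_2$ does not depend on $\ell$.

Sum over these sources, and discard the squared errors of the others. Put $U=\mathbb E_{\mathbb Q}\sum_{i=1}^NU_i\le MT$. The Gibbs inequality [19] states that $\log\mathbb E_{\mathbb P}e^Y\ge\mathbb E_{\mathbb Q}Y-\mathrm{KL}(\mathbb Q\|\mathbb P)$ for $Y\ge0$ and finite relative entropy. Applying it to the exponent of $J_T$ gives (10). ∎

### C. Constructing Robust Schedulers

A source with $r=0$ never needs service. Indeed, $\kappa+ab\le b$ in this case, so (2) gives
$$(\kappa+ab)e(t)^2\le ab\,e(t-1)^2+\xi(t)^2.$$
Summing over $t$ proves (1) for that source.

Give every other source a *label* $k_i(t)\ge1$. The initial label is arbitrary. Afterwards, $k_i(t+1)=1$ if $u_i(t)=1$, and $k_i(t+1)=k_i(t)+1$ otherwise. Write $g_i(t),G_i(t),q_i(t)$ for the values of $g_k,G_k,q_k$ of source $i$ at its current label. Define its *score* by
$$S_i(t)=G_i(t)\Delta_i(t)^2.$$

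**Lemma 3.** Let $I$ be a set of sources with positive rates. If
$$\sum_{i\in I}\big(u_i(t)-q_i(t)\big)S_i(t)\ge0\qquad\text{for all }t,\tag{11}$$
then (1) holds with the sums restricted to $I$.

*Proof.* Let $V_i(t)=(G_i(t)-\kappa_i)e_i(t)^2\ge0$ and $V_i(0)=0$. We claim that
$$g_i(t)\Delta_i(t)^2\le V_i(t-1)+\xi_i(t)^2.$$
If $t=1$ or $u_i(t-1)=1$, this holds because $\Delta_i(t)=\xi_i(t)$ and $g_i(t)\le1$. Otherwise it follows from (2) and (4). Since $g_i\Delta_i^2=(1-q_i)S_i$, we obtain
$$V_i(t)+\kappa_ie_i(t)^2=(1-u_i(t))S_i(t)\le V_i(t-1)+\xi_i(t)^2-(u_i(t)-q_i(t))S_i(t).$$
Now sum over $i$ and $t$. ∎

Serving the $m$ highest scores satisfies (11) whenever $\sum_iq_i(t)\le m$, because $0\le q_i\le1$. The next result keeps this sum within capacity on every path, which resolves C2).

**Proposition 2.** Let $\bar\nu\ge0$, $\bar\mu\ge1$, and let $m$ be a positive integer. Suppose that $\nu_i\ge\bar\nu$ and $\mu_i\ge\bar\mu$ for all $i\in I$, and that $|I|\le m(\bar\nu+\bar\mu)$. Then some deterministic scheduler satisfies (11) and serves at most $m$ members of $I$ per slot.

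*Proof.* Put $\bar n=\lfloor\bar\nu\rfloor+1$. By (7), a source with label $k$ has $q_i\le\min\{1,(k-\bar\nu)^+\}/\bar\mu$. In particular, $q_i=0$ for $k<\bar n$.

Case i): $|I|\le m\bar n$. Choose initial labels in $\{1,\dots,\bar n\}$, using each at most $m$ times. Serve a source exactly when its label is $\bar n$. Then $u_i\ge q_i$ for every source.

Case ii): $|I|>m\bar n$. Give each of the labels $1,\dots,\bar n$ to exactly $m$ sources, and give the label $\bar n+1$ to the rest. In each slot, serve the $m$ highest scores among the sources with label at least $\bar n$.

Exactly $m$ labels are reset in each slot, and no label below $\bar n$ is reset. Hence each of $1,\dots,\bar n$ is always held by exactly $m$ sources. It follows that
$$\sum_{i\in I}q_i(t)\le\frac{m(\bar n-\bar\nu)+|I|-m\bar n}{\bar\mu}\le m.$$
Every source with $q_i>0$ is eligible for service, so (11) holds. ∎

## IV. Structural Results

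We first treat arbitrary networks, then identical sources, and finally a single sensor that pays for its transmissions.

**Theorem 1.** Let $K$ be the number of distinct pairs $(a_i,\sigma_i)$.

a) If $R(\gamma)>M$, then every scheduler has $J_T=\infty$ for all sufficiently large $T$. If $R(\gamma)>2M$, the same holds for every choice of local estimators.

b) If
$$R(\gamma)<\max\Big\{M-K+1,\ \ \frac{M-1}3,\ \ M-5M^{2/3}(\log_22N)^{1/3}\Big\},\tag{12}$$
then there is a $\gamma$-robust scheduler with $J<\infty$.

*Proof.* a) In both cases Proposition 1 applies with some $\rho>M$. For $T>N/(\rho-M)$, let $\ell\to\infty$ in (10).

b) By continuity, (12) also holds at some $\gamma'>\gamma$. By Lemma 1, it suffices to construct a $\gamma'$-robust scheduler. We evaluate all quantities at $\gamma'$ and set aside the sources of rate zero. We divide the others into groups, and reserve for each group a fixed number of packets per slot that achieves (11). By Lemma 3, it remains to check that the total is at most $M$.

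Case i): $R<M-K+1$. Group the sources by their parameters. By Proposition 2, a group $I$ needs $\lceil\sum_{i\in I}r_i\rceil$ packets. The total is an integer at most $R+K<M+1$.

Case ii): $R<(M-1)/3$. Sources with $\mu_i\ge H_i/3$ have $q_i(t)\le3r_i$ at all times. For this group, reserve $\lceil3\sum r_i\rceil$ packets and serve the highest scores.

Each remaining source has $n_i>\nu_i>2H_i/3$. Let $d_i$ be the largest power of two not exceeding $n_i$, so that $1/d_i<3r_i$. Start this source with label $1$ and serve it with period $d_i$. In its silent slots its label is less than $n_i$, so $u_i\ge q_i$ always.

These periods fit into $\lceil\sum1/d_i\rceil$ packets per slot by the usual dyadic packing [18]. Assign residue classes modulo $d_i$ in increasing order of $d_i$, and fill one unit of capacity before starting the next. At each step, the unused slots form a union of residue classes modulo the current period. The total for the two groups is at most $3R+2<M+1$.

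Case iii): $R<M-5M/y$, where $y=(M/\log_22N)^{1/3}$. Then $y>5$. Put $B=\lfloor y\rfloor\ge5$.

If $H_i>N$, decrease $(\nu_i,\mu_i)$ coordinatewise until its sum is $N$, keeping $\nu_i\ge0$ and $\mu_i\ge1$. The resulting sums $\tilde H_i=\min\{H_i,N\}$ satisfy $\sum_i1/\tilde H_i\le R+1$.

If $2^j\le\tilde H_i<2^{j+1}$, round $\nu_i$ and $\mu_i-1$ down to multiples of $2^j/B$. The rounded pair has sum at least $(1-2/B)\tilde H_i$. There are at most $\log_22N$ values of $j$, and at most $B(2B+1)$ rounded pairs for each. Group the sources by their rounded pairs. By Proposition 2, the number of packets needed is at most
$$\frac{R+1}{1-2/B}+B(2B+1)\log_22N.$$
This is at most $M$ provided that
$$R+1+\frac{2M}B+B(2B+1)\log_22N\le M.$$
We have $M/y=y^2\log_22N\ge25$ and $B\le y\le1.2B$. The three terms following $R$ are therefore at most $0.04M/y$, $2.4M/y$ and $2.2M/y$. Their sum is less than $5M/y$. ∎

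*Remark.* For unequal sources, $R<M$ alone does not imply that a robust scheduler exists. Take $M=M'=1$, $N=2$, $a_1=0$ and $\kappa_1>1$. Choose $\beta>1$ with $\kappa_1>1/(1-\beta^{-2})$, and let $a_2>\beta$. Apply $\xi_1(t)=\beta^t$, together with one sufficiently small impulse to source 2 at time $1$. If source 1 is ever silent, (1) fails at that time. If it is always served, the error of source 2 grows like $a_2^t$, and (1) fails eventually. Yet $R$ can be made arbitrarily small by taking $\kappa_1$ near $1$ and then $\kappa_2$ near $0$.

For identical sources there is no such loss, and the scores are not needed. Recall that MEF fills the available capacity with the sources having the largest $|\Delta_i(t)|$.

**Theorem 2.** Suppose the sources are identical and $1\le M<N$. Let $\kappa^\star$ be the unique solution of $H=N/M$, and put $\gamma^\star=\kappa^\star/(2\sigma^2)$.

a) If $\gamma>\gamma^\star$, every scheduler has $J=\infty$.

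b) MEF is $\gamma^\star$-robust. For every $\gamma<\gamma^\star$, it achieves
$$J\le\lambda M'+\frac N{2\gamma}\log\frac{\gamma^\star}{\gamma^\star-\gamma}.$$

c) The $\ell_2$ gain of MEF from noise to error, in the worst case over channel paths, is exactly $(\kappa^\star)^{-1/2}$. No deterministic scheduler has a smaller gain.

*Proof.* Lemma 4 shows that $\kappa^\star$ exists and is unique, and that $R>M$ when $\gamma>\gamma^\star$. Theorem 1 then gives a).

At $\gamma^\star$, Proposition 2 and Lemma 3 give a robust scheduler $\phi$ that serves at most $M$ sources per slot. Run MEF on an arbitrary noise sequence $\xi$ and channel path. We construct a noise sequence $\xi'$ for $\phi$, with errors $\Delta'$ and $e'$. It will satisfy $\|\xi'(t)\|=\|\xi(t)\|$, and $|e'(t)|$ will dominate $|e(t)|$ coordinatewise after a permutation.

Suppose that $|e_i(t-1)|\le|e'_{\pi(i)}(t-1)|$ for all $i$. Give $\xi'_{\pi(i)}(t)$ the magnitude $|\xi_i(t)|$ and the sign of $e'_{\pi(i)}(t-1)$, using plus at zero. Then $|\Delta_i(t)|\le|\Delta'_{\pi(i)}(t)|$. Write $|y|_{(j)}$ for the $j$th largest magnitude in a vector $y$. For $j\le N-M$,
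$$|e(t)|_{(j)}\le|\Delta(t)|_{(j+M)}\le|\Delta'(t)|_{(j+M)}\le|e'(t)|_{(j)}.$$
The remaining entries of $e(t)$ vanish, so the induction continues. Thus MEF inherits (1) from $\phi$, and Lemma 1 completes b).

Part b) bounds the gain of MEF by $(\kappa^\star)^{-1/2}$. A scheduler with a smaller gain would be $\gamma'$-robust for some $\gamma'>\gamma^\star$. By Lemma 1, this contradicts a). ∎

For example, if $(N-M)\min\{a,1\}\le M$, then (5) gives
$$\kappa^\star=\big((1-a)^+\big)^2+\frac M{N-M}.$$

Call a scheduler *blind* if its decisions are independent of the source noise. It may still use the channel state and randomize.

**Corollary 1.** Consider identical sources with $a<1$ and $\delta=2\gamma\sigma^2-(1-a)^2>0$, and let $1\le M<N$. MEF has $J<\infty$ whenever
$$\frac NM<1+\frac{1-a}\delta.$$
A blind scheduler can have $J<\infty$ only if
$$\frac NM\le\max\Big\{1,\ \pi\sqrt{a/\delta}\Big\}.$$

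*Proof.* The first claim follows from Theorem 2 and $H\ge1+b/\delta$.

For the second, let $k$ be the least integer with $k\ge2$ and $k\ge\pi\sqrt{a/\delta}$. For $z_j=\sin(\pi j/k)$,
$$\sum_{j=1}^k(z_j-az_{j-1})^2=\Big(1+a^2-2a\cos\frac\pi k\Big)\sum_{j=1}^{k-1}z_j^2\le\kappa\sum_{j=1}^{k-1}z_j^2.$$
Hence the form $\sum_{j=1}^{k-1}[(z_j-az_{j-1})^2-\kappa z_j^2]$ is not positive definite. Conditional on a schedule that leaves some source silent for $k-1$ consecutive slots, the Gaussian integral defining the cost therefore diverges.

Finite cost thus requires, almost surely, that every source be served once in every $k-1$ slots. Arbitrarily long runs of the bad state have positive probability, so $N\le M(k-1)$. ∎

For instance, let $a=1/2$, $2\gamma\sigma^2=0.251$ and $M=1$. MEF supports $500$ sources, whereas no blind scheduler supports more than $70$.

We finally consider the joint design of scheduler and estimator.

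**Theorem 3.** Let $N=M=M'=1$ and $r>0$. Let $J_{\rm Kal}(\lambda)$ be the infimum of $J$ over schedulers, with the Kalman-like estimator. Let $J_{\rm joint}(\lambda)$ be its infimum over schedulers and local estimators. Then
$$\lim_{\lambda\to\infty}\frac{J_{\rm Kal}(\lambda)}\lambda=r,\qquad\liminf_{\lambda\to\infty}\frac{J_{\rm joint}(\lambda)}\lambda\ge\frac r{2-r}.$$
If $0<a<1$, or if $a\ge1$ and $H$ is not an integer, then
$$\limsup_{\lambda\to\infty}\frac{J_{\rm joint}(\lambda)}\lambda<r.$$

*Proof.* Taking $\ell=2\gamma\lambda$ in (10) gives $J\ge\rho\lambda-C/(2\gamma)$. This proves both lower bounds.

For the upper bounds, fix $\alpha,\beta\in\mathbb R$ and $\zeta'\ge\zeta$. In each cycle, use the estimates
$$m_k=0\quad(k<n),\qquad m_n=\alpha,\qquad m_k=a^{k-n-1}\beta\quad(k>n).$$
At $k\le n$, transmit if $|z_k|\ge\zeta'$. At $k>n$, transmit if $|z_k-m_k|\ge\zeta$. On receiving a packet, the estimator uses the received state. Define
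$$\Psi(v)=\min_y\big[(y-v)^2+\theta(\zeta^2-y^2)^+\big],$$
$$D(z)=g_n(z^2-\zeta^2)+1-\kappa(z-\alpha)^2+\Psi(az-\beta).\tag{13}$$
We claim that every completed cycle, of length $\tau$, satisfies
$$L_\tau\ge h:=H+\min\Big\{g_n(\zeta'^2-\zeta^2),\ \min_{|z|\le\zeta'}D(z)\Big\}.\tag{14}$$
By (2), we have $L_k\ge k+g_kz_k^2$ for $k\le n$.

Case i): $\tau\le n$. By (6), $g_\tau\ge g_n+(n-\tau)\delta$. Hence $L_\tau\ge n+g_n\zeta'^2\ge h$.

Case ii): $\tau>n$. For $k>n$, put $y_k=z_k-m_k$. Inequality (2) with $P=ab$ gives
$$L_{k+1}-by_{k+1}^2\ge L_k-by_k^2+\delta(\zeta^2-y_k^2).\tag{15}$$
The last term is nonnegative in silent slots, and $|y_\tau|\ge\zeta$. Consequently
$$L_\tau\ge L_{n+1}+\theta(\zeta^2-y_{n+1}^2)^+.$$
Moreover,
$$L_{n+1}\ge n+g_nz_n^2+1-\kappa(z_n-\alpha)^2+(y_{n+1}+\beta-az_n)^2.$$
Together these give $L_\tau\ge H+D(z_n)\ge h$, which proves (14).

By Lemma 5 a) in the Appendix, the Kalman-like choice $\alpha=\beta=0$, $\zeta'=\zeta$ has $h=H$.

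Under the last hypothesis of the theorem, $g_n>0$. Indeed, $g_n\ge b>0$ if $a<1$, and $g_n=0$ would make $H$ an integer. Lemma 5 b) provides $\alpha,\beta$ with $D>0$ on $[-\zeta,\zeta]$. Taking $\zeta'$ slightly larger than $\zeta$ then gives $h>H$.

It remains to show that a scaled version of either rule has cost at most $\lambda/h+O(\log\lambda)$. The errors in silent slots are uniformly bounded. By (15), $L_k$ is uniformly bounded below in an unfinished cycle. Summing over cycles therefore gives, on every path,
$$\sum_{t=1}^T\big(\kappa e(t)^2+hu(t)\big)\le\sum_{t=1}^T\xi(t)^2+T+C_3.$$

Now multiply the thresholds and the $m_k$ by $s$, where $s^2=2\gamma\lambda/h$. Then $Y=\sum_t(\kappa e^2+2\gamma\lambda u)$ satisfies both
$$Y\le\sum_t\xi(t)^2+s^2(T+C_3)\qquad\text{and}\qquad Y\le C_4s^2T,$$
with constants independent of $\lambda$ and $T$. For $\lambda>1$, combine these bounds with weights $1-1/\lambda$ and $1/\lambda$. Computing the Gaussian expectation as in Lemma 1 gives
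$$J\le\frac\lambda h+\frac{\log\lambda}{2\gamma}+\frac{C_4}h.$$
This completes the proof. ∎

## V. Conclusion

The capacity needed for risk-sensitive remote estimation is governed by a sum of explicit single-source rates. For identical sources this sum gives the critical risk level exactly, and MEF attains that level without knowing $\gamma$. For arbitrary sources the condition is asymptotically tight. The same rate governs the cost of one sensor at high transmission prices, where a biased estimator improves on the Kalman-like one.

Several questions remain. We have not decided whether the cost is finite at $\gamma=\gamma^\star$, and the gap in (12) for unequal sources may be reducible. The optimal slope under joint design is only bounded by Theorem 3. Vector sources, and estimators that overhear the packets of other sensors, are not covered.

## Appendix

**Lemma 4.** On $\kappa\in(b^2,\infty)$, the function $H$ is continuous and strictly decreasing, with limits $\infty$ and $1$ at the two ends. Consequently $r$ is continuous on $(0,\infty)$.

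*Proof.* Recursion (4) can be written as $g_{k+1}=f(\max\{g_k-\kappa,ab\})$. Thus each $g_k$ is continuous and nonincreasing in $\kappa$, and so is $1-q_k=\min\{1,g_k/\theta\}$. The series in (7) converges locally uniformly, because $n\le1+1/\delta$ and $1-q_k=b/\theta<1$ for $k>n$. Hence $H$ is continuous and nonincreasing.

Suppose that $H$ is constant on an interval. Since $n$ is monotone and integer valued, we can pass to a subinterval on which $n$ is constant. There $g_n/\delta$ is constant, $g_n$ is nonincreasing, and $\delta$ is strictly increasing. This forces $g_n\equiv0$. Then $n\ge2$ and $g_{n-1}\equiv\kappa$, which is impossible because $g_{n-1}$ is nonincreasing.

For large $\kappa$, we have $n=1$ and $H=1+1/\delta\to1$. If $a<1$, then $H\ge b/\delta\to\infty$ as $\delta\downarrow0$. If $a\ge1$ and $\kappa\downarrow0$, then each $g_k$ has a positive limit while $\theta\to0$, so $n\to\infty$. ∎

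**Lemma 5.** Let $\delta>0$, and let $D$ be as in (13).

a) If $\alpha=\beta=0$, then $D(z)\ge(\theta-g_n)(\zeta^2-z^2)$.

b) If $a>0$, then there are $\alpha,\beta$ such that $D>0$ on $[-\zeta,\zeta]$.

*Proof.* The function $\Psi(v)-v^2$ is a finite infimum of affine functions. Hence $\Psi$ and $D$ are continuous.

a) By (2), $(y-az)^2\ge by^2-abz^2$. Also $by^2+\theta(\zeta^2-y^2)^+\ge b\zeta^2$. Hence $\Psi(az)\ge b\zeta^2-abz^2$. Substitute this and $1=\delta\zeta^2$ into (13).

b) Case i): $0<a<1$. For $|y|\le\zeta$,
$$(y-v)^2+\theta(\zeta^2-y^2)-(\zeta-v)^2=(\zeta-y)\big[2v-(1-\theta)(\zeta+y)\big].$$
Since $\Psi$ is even, it follows that $\Psi(v)=(\zeta-|v|)^2$ whenever $(1-\theta)^+\zeta<|v|<\zeta$. This range contains $|v|=a\zeta$, because $\theta>b=1-a$.

Take $\beta=\epsilon$ and $\alpha=-b\epsilon/\kappa$, and write $D_\epsilon$ for $D$. For small $\epsilon>0$, the terms linear in $\epsilon$ cancel at both endpoints:
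$$D_\epsilon(\pm\zeta)=1-\kappa\Big(\zeta\pm\frac{b\epsilon}\kappa\Big)^2+(b\zeta\pm\epsilon)^2=\frac\delta\kappa\epsilon^2>0.$$
Near $(z,\epsilon)=(\pm\zeta,0)$, the function $D_\epsilon(z)$ is a polynomial, and
$$D_0'(\pm\zeta)=\mp2(\theta-g_n)\zeta.$$
Hence there is $\omega>0$ such that, for all small $\epsilon$, $D_\epsilon$ decreases on $[\zeta-\omega,\zeta]$ and increases on $[-\zeta,-\zeta+\omega]$. It is therefore positive on both intervals. On the rest of $[-\zeta,\zeta]$, it converges uniformly to $D_0$, which is bounded away from zero by a).

Case ii): $a\ge1$. Now $b=0$ and $\theta=\delta=\kappa$. Take $\beta=a\zeta$ and $\alpha=-\epsilon$, with $0<\epsilon<\zeta$. Then
$$D(z)=\Big[(\theta-g_n)(\zeta^2-z^2)+\Psi\big(a(z-\zeta)\big)\Big]-\kappa\epsilon(2z+\epsilon).$$
The bracket is nonnegative on $[-\zeta,\zeta]$. It is positive on $[-\zeta/2,\zeta]$, because $\Psi(0)>0$, so $D>0$ there for small $\epsilon$. On $[-\zeta,-\zeta/2]$, the term $-\kappa\epsilon(2z+\epsilon)$ is positive. ∎
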